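# Noise or Loss? Optimal Block Scores and Block Lengths via a Maxiset Approach

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Autin, Freyermuth & von Sachs (2014) found that $p=2$ gives the best $\ell_p$-mean score for thresholding wavelet blocks of logarithmic length. We ask whether this exponent comes from the Gaussian noise or from the quadratic loss. We use the Besov loss $\mathcal B^0_{q,q}$, $1\le q<\infty$, in a sequence model whose independent errors have a known smooth, symmetric, unimodal density with tail exponent $\nu\ge1$. We compare all rules that multiply each block by a factor in $[0,1]$ computed from that block and that beat the target rate at the zero function. For block lengths depending only on the scale $j$, we identify the largest maxiset among symmetric rules. It is attained by keeping the blocks that pass two tests, one on their $\ell_q$-mean and one on the relative entropy of their histogram. Symmetry is not needed if $q\le\nu$ or if the lengths are of order $j$; in the latter case the $\ell_p$-mean with $p=\min(q,\nu)$ is optimal. Lengths $j^a$, with $a$ between $1$ and $q/\nu$, give pairwise non-nested optimal maxisets. Strictly inside this range, no thresholded norm is optimal. A best block rule exists if and only if $q=\nu$. For Gaussian noise and $q<2$, each $a\in(q/2,1)$ is the unique best length exponent on some Besov ball.

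*Key words:* Besov spaces, block thresholding, minimax and maxiset approaches, relative entropy, signal detection, wavelet-based estimation

## 1. Introduction

Wavelet thresholding recovers a function by selecting a few of its empirical coefficients. When each coefficient is examined alone, protection against false positives calls for a large threshold, and a logarithmic factor enters the rate (Donoho & Johnstone, 1994). Block thresholding makes one decision for a group of neighbouring coefficients and removes this factor on many function classes (Hall *et al.*, 1999; Cai, 1999). It requires two choices: the *length* of the blocks and the *score* by which a block is judged.

For Gaussian noise and quadratic risk, the length is well understood. Cai (2002) showed that logarithmic blocks reconcile global and local adaptivity, Cai (2008) that rate adaptation requires pooling of this order, and Cai & Zhou (2009) selected the length from the data. Scores have been compared through *maxisets*, the sets of all functions that a procedure estimates at a given rate (Cohen *et al.*, 2001). Autin (2008) and Chesneau (2008b) used them to show that block rules improve on hard thresholding. Autin *et al.* (2014) then ordered the $\ell_p$-mean scores, $2\le p\le\infty$, on logarithmic blocks. When the threshold is adapted to $p$, the largest maxiset is obtained for $p=2$.

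In that setting, $2$ is both the tail exponent $\nu$ of the noise and the exponent $q$ of the loss. Which of the two selects the score? Under $L_q$-risk, Picard & Tribouley (2000) and Chesneau (2007, 2008a) match the score to the loss. They use the $\ell_q$-mean, on blocks of length $(\log n)^{q/2}$ for $q\ge2$ and, in Chesneau's work, of length $\log n$ for $q<2$. Averkamp & Houdré (2005) study thresholding under non-Gaussian noise. These works analyse particular rules. To our knowledge, the best score among all measurable ones has not been determined for general $q$ and $\nu$.

We determine it under the loss $\mathcal B^0_{q,q}$, for rules satisfying a weak adaptivity requirement and, in one range of lengths, a symmetry requirement. A block should be kept when it is both *worth keeping*, which depends on the loss, and *detectable*, which depends on the noise. On short blocks the second property implies the first, and on long blocks the first implies the second. When $q\ne\nu$, there is a window of lengths in which neither implies the other. Inside it the optimal rule is not a thresholded norm, and no length exponent dominates another. The existence of a single winner in Autin *et al.* (2014) thus reflects the equality $q=\nu$.

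Several of our tools come from testing theory. The detection statistic is Hoeffding's (1965) multinomial likelihood ratio, used at many magnitudes at once in the spirit of higher criticism (Donoho & Jin, 2004). The lower bounds use a change of measure as in Brown & Low (1996) and the second moment method of Ingster & Suslina (2003). See Han & Niles-Weed (2024) for second moments of permutation mixtures, and Kock & Preinerstorfer (2021) for a comparison of $\ell_p$-norm tests.

Section 2 presents the model and Section 3 the rules. Section 4 describes the function spaces involved and states the maxiset and minimax results. Section 5 concludes. All proofs are in the Appendix.

## 2. Wavelet setting and model

We expand $f$ in a periodized orthonormal wavelet basis of $L_2([0,1])$ and observe its coefficients in noise:
$$\hat\theta_{jk}=\theta_{jk}+\varepsilon\xi_{jk},\qquad 0\le k<2^j,\quad 0<\varepsilon<e^{-1}.$$
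The scaling coefficient and $\theta_{00}$ are always estimated by their observed values. This does not affect any rate below, so we identify $f$ with $(\theta_{jk})_{j\ge1,k}$.

The $\xi_{jk}$ are independent with a known density $g=e^{-V}$. Throughout, $V$ is even and of class $C^2$, $V'>0$ on $(0,\infty)$, and for some $\nu\ge1$ and $c,C>0$,
$$V(z)\ge c|z|^\nu-C,\qquad |V'(z)|+|V''(z)|\le C(1+|z|)^{\nu-1}.\tag{1}$$
Gaussian noise has $\nu=2$ and logistic noise has $\nu=1$. The choice $V(z)=(1+z^2)^{\nu/2}+\text{const}$ gives any $\nu\ge 1$.

For $1\le q<\infty$, errors are measured in the $\mathcal B^0_{q,q}$ norm
$$\|f\|^q=\sum_{j\ge1}w_j\sum_k|\theta_{jk}|^q,\qquad w_j=2^{j(q/2-1)}.$$
For $q=2$ this is the $L_2$ norm. For $q\neq2$ it differs from the $L_q$ norm.

Fix $s>0$ and put
$$r=\frac q{1+2s},\qquad \gamma=q-r=\frac{2sq}{1+2s},$$
so that $\varepsilon^\gamma$ is the usual rate for smoothness $s$, with no logarithmic factor. The maxiset of an estimator $\tilde f$ is
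$$\mathrm{MS}(\tilde f)=\Big\{f:\ \|f\|<\infty,\ \sup_{0<\varepsilon<e^{-1}}\varepsilon^{-\gamma}\,\mathbb E_f\|\tilde f-f\|^q<\infty\Big\}.$$
We also write
$$\beta=q/\nu,\qquad \omega_-=\min(1,\beta),\qquad\omega_+=\max(1,\beta),$$
and $\mu_p(x)=l^{-1/p}\|x\|_p$ for the $\ell_p$-mean of $x\in\mathbb R^l$.

## 3. Horizontal block rules

**Definition 1.** A *block rule* specifies, for every $\varepsilon$ and $j$, a length $l_{\varepsilon,j}\in\{1,2,4,\dots,2^j\}$ and a Borel map $\Gamma_{\varepsilon,j}:\mathbb R^{l_{\varepsilon,j}}\to[0,1]$. Scale $j$ is cut into consecutive blocks $B$ of this length, and $\theta_B$ is estimated by $\Gamma_{\varepsilon,j}(\hat\theta_B/\varepsilon)\,\hat\theta_B$. The *keep sets* are $\mathcal K_{\varepsilon,j}=\{\Gamma_{\varepsilon,j}\ge1/2\}$. The rule is

- *adaptive* if its risk at $f=0$ is $O(\varepsilon^{\gamma'})$ for some $\gamma'>\gamma$;
- *symmetric* if its keep sets are invariant under permutations and sign changes of the coordinates;
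- *convex* if the complements of its keep sets are convex.

The rule has *design* $\mathbf l=(l_j)$ if $l_{\varepsilon,j}=l_j$ for all $\varepsilon$. A design has *exponent* $a\ge0$ if $l_j\asymp j^a$.

*Remark 1.* Adaptivity in this sense is necessary for attaining, even up to logarithms, the usual rate for any smoothness larger than $s$. The estimators covered by theorem 1 of Autin *et al.* (2014) are adaptive, symmetric and convex block rules. Block James–Stein estimators are also block rules. When $2^j$ lies between two positive powers of $\varepsilon^{-1}$, we have $j\asymp\log\varepsilon^{-1}$. Exponent $1$ is therefore the scalewise version of logarithmic length.

We now introduce a score that compares the histogram of a block with that of pure noise. Let $I_0=[0,1)$, let $I_n=[2^{n-1},2^n)$ for $n\ge1$, and let $g_n=\mathbb P(|\xi_{jk}|\in I_n)$. For $y\in\mathbb R^l$, let $N_n$ be the number of $i$ with $|y_i|\in I_n$. The *entropy score* is
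$$G(y)=\sum_{n\ge0}N_n\log\frac{N_n}{l\,g_n}.$$

**Definition 2.** Given a design $\mathbf l$, put
$$\mathcal K_j(m)=\{y\in\mathbb R^{l_j}:\ \mu_q(y)>m\ \text{ and }\ G(y)>mj\}.$$
A *two-test rule* is a symmetric rule with $\Gamma_{\varepsilon,j}=\mathbf 1_{\mathcal K_j}$, where $\mathcal K_j(m')\subset\mathcal K_j\subset\mathcal K_j(m_*)$ for all $j$ and some $m'\ge m_*$. The constant $m_*$ depends only on $q$ and $g$ and is fixed before lemma 5.

The basic example is $\mathcal K_j=\mathcal K_j(m)$ with $m\ge m_*$. It does not depend on $s$. For many designs, norms can replace the entropy score.

**Proposition 1.** *Let $\mathbf l$ have exponent $a$ and let $m$ be large enough. One obtains a two-test rule by keeping exactly the blocks that satisfy*

*(i) $\mu_q(\hat\theta_B)>m\varepsilon$, if $a\ge\omega_+$;*

*(ii) $\|\hat\theta_B\|_\nu>m\varepsilon j^{1/\nu}$, if $a\le\omega_-$;*

*(iii) both inequalities, if $a\le1$.*

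## 4. Main results

For $x\in\mathbb R^l$ with $l\le2^j$, put $\Lambda=\max(l,j)$ and
$$\Psi_j(x)=\sum_{i=1}^l\min\Big\{\frac{x_i^2e^{|x_i|^\nu}}{\sqrt{\Lambda j}},\ \frac{|x_i|+|x_i|^\nu}{j}\Big\}.\tag{2}$$
Define
$$d_j(x)=\inf\{\lambda>0:\Psi_j(x/\lambda)\le1\},\qquad \sigma_j(x)=\min\{\mu_q(x),d_j(x)\}.$$
Lemmas 3 and 4 show that $d_j(x)$ is, up to constants, the largest noise level at which a symmetric test of size $e^{-cj}$ detects $x$. Likewise, $\mu_q(x)$ is the largest noise level at which keeping the block costs less than discarding it.

**Definition 3.** A function $f$ belongs to $\mathcal W_{\mathbf l}$ if $\|f\|<\infty$ and
$$\sup_{\lambda>0}\ \lambda^{-\gamma}\sum_{j\ge1}w_j\sum_B\|\theta_B\|_q^q\,\mathbf 1\{\sigma_j(\theta_B)\le\lambda\}<\infty,\tag{3}$$
where $B$ runs over the blocks of length $l_j$ at scale $j$.

The embeddings between spaces with different exponents can be listed completely.

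**Proposition 2.** *Let $\mathbf l$ and $\mathbf l'$ have exponents $a\ne b$. Then $\mathcal W_{\mathbf l}\subset\mathcal W_{\mathbf l'}$ if and only if*
$$a<b\le\beta-a(\beta-1)_+\qquad\text{or}\qquad\omega_+\le b<a.$$
*In particular, distinct exponents in $[\omega_-,\omega_+]$ give non-nested spaces. An exponent outside this interval gives a strictly smaller space than the nearest endpoint.*

### 4.1. Asymptotic results

We first fix the blocks and optimize over all scores, thresholds and shrinkage factors.

**Theorem 1 (Maxiset result).** *Let $\mathbf l$ be any design.*

*(i) Every two-test rule with design $\mathbf l$ is adaptive and has maxiset $\mathcal W_{\mathbf l}$.*

*(ii) Every adaptive symmetric block rule $\tilde f$ with design $\mathbf l$ satisfies $\mathrm{MS}(\tilde f)\subset\mathcal W_{\mathbf l}$.*

*(iii) Symmetry can be dropped in (ii) if, for some $C_0$, each $j$ satisfies $l_j\le C_0j$ or $l_j\ge j^{\omega_+}/C_0$. This always holds when $q\le\nu$.*

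Together with proposition 1, this answers the question of the title.

**Corollary 1.** *For a design of exponent $1$, let $p=\min(q,\nu)$ and let $m$ be large enough. Keeping the blocks with $\mu_p(\hat\theta_B)>m\varepsilon$ gives the largest maxiset among all adaptive block rules with that design.*

Inside the window, no norm can replace the two tests, whatever its threshold.

**Theorem 2 (Non-convexity).** *Let $\mathbf l$ have exponent $a\in(\omega_-,\omega_+)$. No convex block rule, with any lengths $l_{\varepsilon,j}$, has a maxiset containing $\mathcal W_{\mathbf l}$.*

We next optimize over the lengths as well. The competing lengths may now depend on $\varepsilon$.

**Theorem 3 (Existence of a best rule).** *If $q=\nu$, the maxiset of the rule in corollary 1 contains that of every adaptive block rule. If $q\ne\nu$, no block rule has this property.*

For $q=\nu=2$, the $\ell_2$-mean on logarithmic blocks is thus optimal against every adaptive choice of score and length, and not only within the $\ell_p$ family. Finally, the intermediate lengths are already needed on classical smoothness classes.

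**Theorem 4 (Minimax result).** *Let the noise be Gaussian, $1\le q<2$ and $0<\pi<q$. Assume that $\tau=1/\pi-1/q<s(2/q-1)$. Consider the ball*
$$\Theta=\{f:\ 2^{j(s+1/2-1/\pi)}\|\theta_{j\cdot}\|_\pi\le1\text{ for all }j\}$$
*of $\mathcal B^s_{\pi,\infty}$. Every adaptive block rule with a design of exponent $a$ satisfies, for small $\varepsilon$,*
$$\sup_{f\in\Theta}\mathbb E_f\|\tilde f-f\|^q\ \ge\ c\,\varepsilon^\gamma(\log\varepsilon^{-1})^{r\max\{a\tau,\ s(1-a)\}}.$$
*For $a\le1$, two-test rules attain this order. The unique best exponent is therefore $a_*=s/(s+\tau)\in(q/2,1)$.*

As $\pi$ varies, $a_*$ takes every value in $(q/2,1)$. Passing from logarithmic blocks to exponent $a_*$ lowers the power of the logarithm from $r\tau$ to $r\tau a_*$. This comparison is among block rules only; methods that use a whole scale can remove the logarithm (Johnstone & Silverman, 2005).

## 5. Summary of results and conclusion

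For adaptive rules with lengths $l_j\asymp j^a$, the results are as follows.

| Exponent | An optimal rule tests | Comparison with other exponents |
|---|---|---|
| $a\le\omega_-$ | the $\ell_\nu$ norm (noise) | strictly dominated by $\omega_-$ if $a<\omega_-$ |
| $q/\nu<a<1$ | the $\ell_\nu$ and $\ell_q$ norms | not dominated |
| $1<a<q/\nu$ (symmetric rules) | the entropy score and the $\ell_q$ norm | not dominated |
| $a\ge\omega_+$ | the $\ell_q$ norm (loss) | strictly dominated by $\omega_+$ if $a>\omega_+$ |

For Gaussian noise, the calibrations of Picard & Tribouley (2000) and Chesneau (2007) sit at the upper endpoint of the window. In the setting of Autin *et al.* (2014), the window is a single point.

Our comparisons concern rates, and we have not optimized $m_*$. We make no claim for the $L_q$ loss with $q\neq2$. The negative part of theorem 3 concerns rules with one partition per scale and does not cover combinations of rules, such as those of Autin *et al.* (2012).

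## Appendix: Proofs of results

The constants $c,C>0$ may change from line to line. They never depend on $j$, $\varepsilon$ or the block under study. For a block of length $l\le2^j$ we write $y=x+\xi\in\mathbb R^l$, denote the law of $y$ by $\mathbb P_x$, and drop the index $j$ from $\Psi,d,\sigma$.

The function $\Psi$ is continuous and non-decreasing in each $|x_i|$, and $\Psi(\delta x)\le\delta\Psi(x)$ for $0\le\delta\le1$. Hence $d(x)\le\lambda$ if and only if $\Psi(x/\lambda)\le1$. A coordinate is of the *first type* if the first term attains the minimum in (2), and of the *second type* otherwise.

### A.1. The noise and the scores

For $t\in\mathbb R$ and $h>0$, let
$$T(h)=\mathbb P(|\xi_1|\ge h),\qquad\Delta_h(t)=\mathbb P(|\xi_1+t|\ge h)-T(h),\qquad D(t)=\log\int\frac{g(z-t)^2}{g(z)}\,dz,$$
$$L_t(z)=\frac{g(z-t)+g(z+t)}{2g(z)},\qquad \chi(t)=\{\mathbb E(L_t(\xi_1)-1)^2\}^{1/2}.$$
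For a vector $u$, put $D(u)=\sum_iD(u_i)$. The Cauchy–Schwarz inequality gives
$$\mathbb P_{u+v}(A)^2\le\mathbb P_v(A)\,e^{D(u)}.\tag{4}$$

**Lemma 1.**

*(i) $\mathbb Ee^{2c_0|\xi_1|^\nu}<\infty$ for some $c_0>0$. If $|z|\in I_n$, then $c|z|^\nu-C\le\log(1/g_n)\le C(1+|z|^\nu)$.*

*(ii) $D(t)\le C(|t|+|t|^\nu)$ and $\chi(t)\le Ct^2e^{C|t|^\nu}$.*

*(iii) $\Delta_h\ge0$ and $\Delta_1(t)\ge c\min(t^2,1)$.*

*Proof.* By (1), $c|z|^\nu-C\le V(z)\le C(1+|z|^\nu)$, which gives (i).

For (ii), we have $e^{D(t)}=\mathbb Ee^{V(\xi_1+t)-V(\xi_1)}$ and $|V(z+t)-V(z)|\le C|t|(1+|z|+|t|)^{\nu-1}$. If $|t|\ge1$, Young's inequality bounds this by $c_0|z|^\nu+C|t|^\nu$, and we also use $\chi(t)\le e^{D(t)/2}$. If $|t|\le1$, put $Z=C(2+|\xi_1|)^{\nu-1}$, which has all exponential moments. Jensen's inequality gives $e^{D(t)}\le(\mathbb Ee^Z)^{|t|}$. Taylor's formula gives $|L_t(\xi_1)-1|\le Ct^2(2+|\xi_1|)^{2\nu}e^Z$, so $\chi(t)\le Ct^2$.

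For (iii), $\Delta_h$ is even and $\Delta_h'(t)=g(h-t)-g(h+t)>0$ for $t>0$. Moreover, $\Delta_1'(t)\sim-2g'(1)t$ as $t\to0$, with $g'(1)<0$. ∎

Let $H(k,\lambda)=k\log(k/\lambda)-k+\lambda=\sup_u\{ku-\lambda(e^u-1)\}$. Then $G=\sum_nH(N_n,lg_n)$. Hence, for any $F\ge0$ such that $F(z)$ depends only on the interval $I_n$ containing $|z|$,
$$G(y)\ge\sum_iF(y_i)-l\,\mathbb E(e^{F(\xi_1)}-1).\tag{5}$$
Let $[z]$ be the left endpoint of that interval. Then $[z]\le|z|$, and $|z|<2[z]$ when $|z|\ge1$.

**Lemma 2.** *Let $p\in\{q,\nu\}$ and $\bar p=\max(1,p/\nu)$.*

*(i) $\|x\|_\infty\le j^{1/\nu}d(x)$, $\quad\|x\|_p^p\le Cd(x)^p(l+j^{\bar p})$, $\quad d(x)\le(2+l/j)\,j^{-1/\nu}\|x\|_\nu$.*

*(ii) $\|y\|_\infty^\nu\le C(G(y)+\log2l)$, $\quad\|y\|_p^p\le C(l+G(y)^{\bar p})$, $\quad G(y)\le C(l+\|y\|_\nu^\nu)$.*

*Proof.* (i) The inequalities are homogeneous. Suppose $\Psi(x)\le1$. Since $\sqrt{\Lambda j}\le2^j$, coordinates of both types satisfy $|x_i|^\nu\le j$. As $|t|^p\le C(1+t^2e^{|t|^\nu})$, those of the first type contribute at most $C(l+j)$ to $\|x\|_p^p$. Those of the second type satisfy $\sum|x_i|^\nu\le j$ and so contribute at most $l+j^{\bar p}$. Finally, $\|x\|_\nu^\nu\le j$ implies $\Psi(x)\le2+l/j$, hence $d(x)\le2+l/j$.

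(ii) Apply (5) with $F=\log(1+1/(lg_n))$ on the interval $I_n$ containing $\|y\|_\infty$, and $F=0$ elsewhere. This gives $G\ge\log(1/(lg_n))-1$, and lemma 1(i) gives the first bound.

Next put $Y=\max(1,\|y\|_\infty)$, $A=Y^{(p-\nu)_+}$ and $F(z)=c_0A^{-1}[z]^p\mathbf 1\{[z]\le Y\}$. Then $F(z)\le c_0|z|^\nu$, so $\mathbb E(e^F-1)\le\mathbb E(Fe^F)\le C/A$. By (5) and the first bound,
$$\|y\|_p^p\le C(l+AG)\le C\{l+(G+\log2l)^{\bar p}\}\le C(l+G^{\bar p}).$$
The last bound follows from $G\le\sum_nN_n\log(1/g_n)$. ∎

**Proof of proposition 1.** The keep sets are symmetric. If $a\ge\omega_+$, lemma 2(ii) with $p=q$ shows that $\mu_q(y)>m$ implies $G(y)>m_*j$ for large $m$. This proves (i). If $a\le1$, the same lemma with $p=\nu$ gives
$$\{G>m'j\}\subset\{\|y\|_\nu>mj^{1/\nu}\}\subset\{G>m_*j\}$$
for large $m$ and some $m'$. This proves (iii). If $a\le\omega_-$, we also have $j^{-1/\nu}\|y\|_\nu\le j^{-1/\nu}l^{\max(1/\nu,1/q)}\mu_q(y)\le C\mu_q(y)$, and (ii) follows. ∎

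### A.2. Detecting one block

**Lemma 3.**

*(i) $\mathbb P_0(G>u)\le(2l)^Ce^{-u/2}$.*

*(ii) For every $m$ there is $M$ such that $d(x)>M^2$ implies $\mathbb P_x(G\le mj)\le e^{-j}$.*

*Proof.* (i) Let $Z$ be Poisson with mean $\lambda$. Chernoff's bound $\mathbb P(H(Z,\lambda)>u)\le2e^{-u}$ gives $\mathbb Ee^{H(Z,\lambda)/2}\le3$. For $\lambda\le1$, the inequality $k!\ge(k/e)^k$ gives
$$\mathbb Ee^{H(Z,\lambda)/2}\le\sum_{k\ge0}\lambda^{k/2}/\sqrt{k!}\le1+3\sqrt\lambda.$$
Under $\mathbb P_0$, the $N_n$ are independent Poisson variables with means $lg_n$, conditioned on having sum $l$. This event has probability at least $(e\sqrt l)^{-1}$. As $g_n\le C4^{-n}$,
$$\mathbb E_0e^{G/2}\le e\sqrt l\,\exp\Big\{3\sum_n\min(1,\sqrt{lg_n})\Big\}\le(2l)^C.$$
Markov's inequality concludes.

(ii) Here the constants do not depend on $M$, which is taken large. Put $z=x/M$, so that $\Psi(z)>M$. Let $R=\log(e\Lambda/j)\ge1$ and $U=\{i:|z_i|^\nu>R/4\}$. One of the following two cases occurs.

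*Case 1: $\sum_{i\in U}(|z_i|+|z_i|^\nu)\ge Mj/2$.* Put $W=\sum_U|x_i|^\nu$. Since $|z_i|^\nu>1/4$ on $U$, we have $W\ge cM^{\nu+1}j$ and $|U|\le4M^{-\nu}W$.

Take $F(t)=c_0[t]^\nu\mathbf 1\{[t]\ge h\}$ with $h^\nu=C_1R$. We fix $C_1\ge1$ so large that $l\,\mathbb E(e^F-1)\le Cle^{-c_0C_1R}\le j$. For large $M$ we have $|x_i|\ge4h$ on $U$. Thus $|\xi_i|\le|x_i|/2$ implies $[y_i]\ge|x_i|/4\ge h$, and (5) gives
$$G\ge c_04^{-\nu}\Big(W-2^\nu\sum_U|\xi_i|^\nu\Big)-j.$$
For large $M$, the event $G\le mj$ therefore forces $\sum_U|\xi_i|^\nu\ge2^{-\nu-1}W$. By lemma 1(i), this has probability at most $C^{|U|}e^{-cW}\le e^{-j}$.

*Case 2: $\sum_{i\notin U}z_i^2e^{|z_i|^\nu}\ge M\sqrt{\Lambda j}/2$.* We claim that some power of two $h\ge1$ satisfies
$$S:=\sum_i\Delta_h(x_i)\ge cM\big(j+\sqrt{ljT(h)}\big).\tag{6}$$
Let $n_k$ be the number of $i$ with $k<|z_i|^\nu\le k+1$. Since $\sum_k(k+1)^2e^{1-k}<\infty$, either $\sum_i\min(z_i^2,1)\ge cM\sqrt{\Lambda j}$, or $n_k\ge cMe^{-2k}\sqrt{\Lambda j}$ for some $1\le k\le R/4$.

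In the first situation, $h=1$ satisfies (6) by lemma 1(iii). In the second, take $h\in(Mk^{1/\nu}/4,Mk^{1/\nu}/2]$. For large $M$ we have $T(h)\le e^{-4k}$, and each of the $n_k$ coordinates has $\Delta_h(x_i)\ge1-2T(h)\ge1/2$. Moreover,
$$e^{-2k}\sqrt{\Lambda j}\ge\max\{e^{-1/2}j,\sqrt{ljT(h)}\}.$$
This proves (6).

Write $T=T(h)$ and use (5) with $F(t)=\eta\mathbf 1\{|t|\ge h\}$, $0<\eta\le1$. The exponential Markov inequality gives
$$\mathbb P_x(G\le mj)\le\exp\{mj+lT(e^\eta-1)-(1-e^{-\eta})(lT+S)\}\le\exp\{mj+2\eta^2lT-\eta S/2\}.$$
For $\eta=\min\{1,S/(8lT)\}$, the exponent is at most $mj-\min\{S/4,S^2/(32lT)\}$. By (6), this is at most $-j$ for large $M$. ∎

**Lemma 4.** *Let $A\subset\mathbb R^l$ be a Borel set. Suppose that $l\le C_0j$, or that $A$ is invariant under permutations and sign changes. There are $\delta_0$ and $C$, depending only on $g$ and $C_0$, such that $d(x)\le\delta\le\delta_0$ implies*
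$$\mathbb P_x(A)\le\mathbb P_0(A)^{1/4}e^{C\delta j}.$$

*Proof.* We may assume $C_0\ge1$ and $\delta_0\le1$. If $l\le C_0j$, lemma 2(i) and Hölder's inequality give $\|x\|_1+\|x\|_\nu^\nu\le C\delta j$. Thus $D(x)\le C\delta j$, and (4) applies.

Now let $l>j$ and let $A$ be invariant. Write $x=u+v$, where $v$ retains the coordinates that are of the first type for $x/\delta$ and $u$ retains the others. Put $\chi_i=\chi(v_i)$. Since $\Psi(x/\delta)\le1$, lemma 1(ii) gives, for small $\delta_0$,
$$D(u)\le C\delta j,\qquad\sum_i\chi_i\le C\delta^2\sqrt{lj}.$$
By invariance, $\mathbb P_v(A)=\mathbb E_0(\mathbf 1_AL)$, where $L$ is the average of $\prod_iL_{v_{\varpi(i)}}(y_i)$ over all permutations $\varpi$. We have $0\le\mathbb E(L_{v_i}L_{v_k})\le1+\chi_i\chi_k$. Let $e_k$ be the elementary symmetric polynomials of the $\chi_i$, and $\bar\chi$ their mean. Maclaurin's inequality $e_k\le\binom lk\bar\chi^k$ yields
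$$\mathbb E_0L^2\le\frac1{l!}\sum_\varpi\prod_i(1+\chi_i\chi_{\varpi(i)})=\sum_{k=0}^l\frac{e_k^2}{\binom lk}\le(1+\bar\chi^2)^l\le e^{C\delta^4j}.$$
Hence $\mathbb P_v(A)^2\le\mathbb P_0(A)e^{C\delta^4j}$, and (4) completes the proof. ∎

### A.3. Estimating one block

Let $\rho(x)=\mathbb E_x\|\Gamma(y)y-x\|_q^q$. With $\Gamma=\Gamma_{\varepsilon,j}$ at scale $j$,
$$\mathbb E_f\|\tilde f-f\|^q=\varepsilon^q\sum_jw_j\sum_B\rho(\theta_B/\varepsilon).\tag{7}$$
By lemma 3(i), we can fix $m_*>1$ such that $(m_*-1)^q\ge\mathbb E|\xi_1|^q+1$ and $\mathbb P_0(G>m_*j)\le2^{-4qj}$ whenever $l\le2^j$.

**Lemma 5.** *A two-test rule satisfies*
$$\rho(x)\le C\big\{\|x\|_q^q\mathbf 1\{\sigma(x)\le C\}+\min(\|x\|_q^q,l)+l2^{-qj}\big\}.$$

*Proof.* By Cauchy–Schwarz, $\rho(x)\le Cl\,\mathbb P_x(\mathcal K_j)^{1/2}+\|x\|_q^q\,\mathbb P_x(\mathcal K_j^c)$. For the first term there are three cases.

- If $\mu_q(x)\ge1$, it is at most $Cl=C\min(\|x\|_q^q,l)$.
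- If $\mu_q(x)<1$ and $\|x\|_\infty\ge1/l$, Rosenthal's inequality gives $\mathbb P_x(\mathcal K_j)\le\mathbb P(\mu_q(\xi)>m_*-1)\le Cl^{-2q-2}$. The term is at most $Cl^{-q}\le C\|x\|_q^q$.
- If $\|x\|_\infty<1/l$, then $D(x)\le C$. By (4), the term is at most $Cl\,\mathbb P_0(\mathcal K_j)^{1/4}\le Cl2^{-qj}$.

For the second term, let $M$ correspond to $m'$ in lemma 3(ii). It suffices to prove $\mu_q(x)^q\,\mathbb P_x(\mathcal K_j^c)\le C$ when $\sigma(x)>\max(2m',M^2)$. First,
$$\mathbb P_x(\mu_q(y)\le m')\le\mathbb P(\mu_q(\xi)\ge\mu_q(x)/2)\le C\mu_q(x)^{-q}.$$
Next, by lemma 2(ii), $G\le m'j$ implies $\|y\|_\infty\le C_2j^{1/\nu}$. If $\|x\|_\infty\le2C_2j^{1/\nu}$, we bound $\mathbb P_x(G\le m'j)$ by $e^{-j}$, using lemma 3(ii). Otherwise we bound it by $T(\|x\|_\infty/2)$. In both cases it is at most $C\|x\|_\infty^{-q}\le C\mu_q(x)^{-q}$. ∎

**Lemma 6.** *For any $\Gamma:\mathbb R^l\to[0,1]$ with keep set $\mathcal K$:*

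*(i) $\rho(x)\ge c\min(\|x\|_q^q,l)$;*

*(ii) $\rho(x)\ge2^{-q}\|x\|_q^q\,(1/2-\mathbb P_x(\mathcal K))$;*

*(iii) $l\,\mathbb P_x(\mathcal K)^{q+1}\le C(\rho(x)+\|x\|_q^q)$.*

*Proof.* If $\mu_q(\xi)\le u$, at least half of the $|\xi_i|$ are at most $2u$. Markov's inequality then gives $\mathbb P(\mu_q(\xi)\le u)\le Cu$. Consequently, $\mathbb E(\mu_q(\xi)^q\mathbf 1_A)\ge c\,\mathbb P(A)^{q+1}$ for every event $A$.

Let $E=\|\Gamma\xi-(1-\Gamma)x\|_q$ be the error. When $y\in\mathcal K$ we have $\|\xi\|_q\le2(E+\|x\|_q)$, which gives (iii).

Choose $x^*$ of dual norm $1$ with $\langle x^*,x\rangle=\|x\|_q$. On the event $A=\{\langle x^*,\xi\rangle\le0\}$, which has probability $1/2$, we have $E\ge(1-\Gamma)\|x\|_q$. This gives (ii). On $A$ it also gives $\Gamma\|\xi\|_q\le2E$, so $E\ge\frac14\min(\|x\|_q,\|\xi\|_q)$. By the symmetry of $\xi$, $\mathbb P(A\cap\{\mu_q(\xi)\ge c\})\ge1/4$ for small $c$, and (i) follows. ∎

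### A.4. Proof of theorem 1

Lemma 2(i) gives
$$j^{-1/\nu}\mu_q\le\sigma\le\mu_q,\qquad\text{and}\qquad\sigma\ge c\mu_q\ \text{ if }\ l\ge j^{\omega_+}/C_0.\tag{8}$$
So scale $j$ contributes at most $j^q2^{jq/2}\lambda^q$ to the sum in (3). In particular, finitely many scales never affect membership of $\mathcal W_{\mathbf l}$. Since $\|f\|<\infty$, only small values of $\lambda$ matter in (3).

We also have
$$\min(\mu_q^q,\lambda^q)\le\mu_q^q\sum_{n\ge0}2^{-q(n-1)}\mathbf 1\{\sigma\le2^n\lambda\}.$$
As $\gamma<q$, every $f\in\mathcal W_{\mathbf l}$ therefore satisfies
$$\sum_jw_j\sum_B\min(\|\theta_B\|_q^q,l_j\lambda^q)\le C\lambda^\gamma.\tag{9}$$
Insert lemma 5 into (7). Its three terms contribute $O(\varepsilon^\gamma)$ by (3), $O(\varepsilon^\gamma)$ by (9), and $O(\varepsilon^q)$. Thus the maxiset of a two-test rule contains $\mathcal W_{\mathbf l}$, and its risk at $0$ is $O(\varepsilon^q)$. The reverse inclusion will follow from (ii).

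Consider now any block rule whose risk at $0$ is $O(\varepsilon^{\gamma'})$. By (7) and lemma 6(iii),
$$\mathbb P_0(\mathcal K_{\varepsilon,j})^{q+1}\le C\varepsilon^{\gamma'-q}2^{-jq/2}.\tag{10}$$
If the rule is adaptive, take $\gamma<\gamma''<\gamma'<q$ and define $J_\varepsilon$ by $2^{J_\varepsilon q/2}=\varepsilon^{\gamma''-q}$. By (10), there is $\kappa>0$ such that $\mathbb P_0(\mathcal K_{\varepsilon,j})\le e^{-\kappa j}$ for small $\varepsilon$ and all $j\ge J_\varepsilon$. Lemmas 4 and 6(ii) then provide $\delta\in(0,1)$ such that
$$\rho(x)\ge c\|x\|_q^q\,\mathbf 1\{d(x)\le\delta\}\qquad(j\ge J_\varepsilon,\ \varepsilon\text{ small}),\tag{11}$$
whenever the rule is symmetric or $l_{\varepsilon,j}\le C_0j$.

Together with lemma 6(i), this gives $\rho(x)\ge c\|x\|_q^q\mathbf 1\{\sigma(x)\le\delta\}$. If $l_j\ge j^{\omega_+}/C_0$, the same inequality follows from (8) and lemma 6(i) alone.

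Let $f\in\mathrm{MS}(\tilde f)$ and $\lambda=\delta\varepsilon$. By (7), the scales $j\ge J_\varepsilon$ contribute $O(\varepsilon^\gamma)$ to the sum in (3). The others contribute $O(J_\varepsilon^q\varepsilon^{\gamma''})=O(\varepsilon^\gamma)$. Hence $f\in\mathcal W_{\mathbf l}$, which proves (ii) and (iii). ∎

### A.5. Test functions

In this subsection, $\mathbf l$ has exponent $a$ and $\tilde f$ is any block rule with $\mathrm{MS}(\tilde f)\supset\mathcal W_{\mathbf l}$. Define $\varepsilon_j$ by
$$\varepsilon_j^{-r}=w_j2^{3j/4}=2^{j(2q-1)/4}.$$
Let $\tilde l_j$, $\tilde{\mathcal K}_j$ and $\rho$ be the length, keep set and block risk of $\tilde f$ at $(\varepsilon_j,j)$. Since $0\in\mathcal W_{\mathbf l}$, (10) holds with $\gamma'=\gamma$ and gives $\mathbb P_0(\tilde{\mathcal K}_j)^{q+1}\le C2^{-j/4}$. By (4),
$$D(v_j)=o(j)\quad\Longrightarrow\quad\mathbb P_{v_j}(\tilde{\mathcal K}_j)\to0.\tag{12}$$

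A *pattern* is a sequence $x_j\in\mathbb R^{l_j}$, indexed by infinitely many $j$, with $\big|\log\|x_j\|_q\big|=O(\log j)$. By (8), $\lambda_j=\sigma(x_j)$ also satisfies $|\log\lambda_j|=O(\log j)$. Choose a power of two $n_j\asymp2^{3j/4}\lambda_j^\gamma\|x_j\|_q^{-q}$. Let $X_j\in\mathbb R^{2^j}$ consist of $n_j$ identical periods, each made of $x_j$ followed by zeros. For large $j$ this is well defined, and the period exceeds $2^{j/8}$.

**Lemma 7.** *With $B$ running over the blocks of length $\tilde l_j$,*
$$\sum_B\rho(X_{j,B})=O(\lambda_j^{-\gamma}\|X_j\|_q^q).$$

*Proof.* The right-hand side has order $2^{3j/4}$. If the claim fails, choose a subsequence along which $2^{-3j/4}\sum_B\rho(X_{j,B})\to\infty$ and $\varepsilon_j\lambda_j$ is at least halved at each step. Let $f$ have coefficients $\varepsilon_jX_j$ at these scales and zero elsewhere.

Scale $j$ contributes $w_j\varepsilon_j^q\|X_j\|_q^q\asymp(\varepsilon_j\lambda_j)^\gamma$ to $\|f\|^q$. Each of its non-zero blocks of length $l_j$ has $\sigma=\varepsilon_j\lambda_j$. Summing a geometric series shows that $f\in\mathcal W_{\mathbf l}$. But by (7), its risk at $\varepsilon_j$ is at least $\varepsilon_j^\gamma2^{-3j/4}\sum_B\rho(X_{j,B})$. So $f\notin\mathrm{MS}(\tilde f)$, a contradiction. ∎

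**Lemma 8.** *With $\bar a=\max\{a,\beta-a(\beta-1)_+\}$,*
$$\min(a,\omega_+)\le\liminf_j\frac{\log\tilde l_j}{\log j}\le\limsup_j\frac{\log\tilde l_j}{\log j}\le\bar a.$$

*Proof.* If either bound fails, we construct a pattern with $\sigma(x_j)\to\infty$ and $\rho(X_{j,B})\ge c\|X_{j,B}\|_q^q$ for every $B$. This contradicts lemma 7. We use that, by lemma 2(i), a constant vector with entries $h>0$ has $\sigma\ge ch\min(1,l_j/j)^{1/\nu}$.

Suppose $\tilde l_j\ge j^b$ infinitely often, with $b>\bar a$. Let $x_j$ have a single non-zero entry if $\beta\le1$, and be constant if $\beta>1$. Normalize it by $\|x_j\|_q^q=j^b$. In both cases lemma 2(i) gives $\sigma(x_j)^q\ge cj^{b-\bar a}\to\infty$. For large $j$, every block satisfies
$$\|X_{j,B}\|_q^q\le j^b\max(1,\tilde l_j2^{-j/8})\le\tilde l_j,$$
so lemma 6(i) applies.

Suppose next that $\tilde l_j\le j^b$ infinitely often, with $b<\min(a,\omega_+)$. By (12) and lemma 6(ii), it suffices to have $\sigma(x_j)\to\infty$ and $\max_BD(X_{j,B})=o(j)$. Let $\eta>0$ be small.

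If $b<1$, take $x_j$ constant with entries $j^\eta\max(1,j/l_j)^{1/\nu}$. Then $\sigma(x_j)\ge cj^\eta$ and $D(X_{j,B})\le Cj^{b+\eta\nu+(1-a)_+}=o(j)$.

If $b\ge1$, then $b<\min(a,\beta)$. Choose a power of two $Q\in[j^b,2j^b)$. Let $x_j$ equal $j^{(1-\eta)/\nu}$ at every $Q$th position and zero elsewhere. Each block $B$ contains at most one non-zero entry, so $D(X_{j,B})\le Cj^{1-\eta}$. Also
$$\mu_q(x_j)^q\asymp j^{\beta(1-\eta)-b}\to\infty,\qquad \Psi(x_j/j^{\eta/\nu})\ge(l_j/Q)\,j^{-2\eta}\to\infty.$$
Hence $\sigma(x_j)\to\infty$. ∎

### A.6. Proof of proposition 2

Necessity follows from lemma 8, applied to a two-test rule with design $\mathbf l'$. For sufficiency, we may ignore finitely many scales, so the shorter blocks subdivide the longer ones.

Let $\omega_+\le b<a$. By (8), a block $B'$ of $\mathbf l'$ satisfies
$$\|\theta_{B'}\|_q^q\,\mathbf 1\{\sigma(\theta_{B'})\le\lambda\}\le C\min(\|\theta_{B'}\|_q^q,l_j'\lambda^q).$$
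The sum of these minima over $B'\subset B$ is at most $\min(\|\theta_B\|_q^q,l_j\lambda^q)$. We conclude by (9).

Let $a<b\le\beta-a(\beta-1)_+$, which forces $a<1$. It suffices to show $\sigma(x_B)\le C\sigma(x_{B'})$ for $B\subset B'$. By lemma 2(i), $\sigma(x_B)\le Cj^{-1/\nu}\|x_B\|_\nu$. Hölder's inequality gives
$$\|x_B\|_\nu^q\le l_j^{(\beta-1)_+}\,l_j'\,\mu_q(x_{B'})^q\le Cj^\beta\mu_q(x_{B'})^q.$$
If $\Psi(x_{B'})\le1$, its coordinates of the first type satisfy $|x_i|^\nu\le C\log2j$, so $\|x_B\|_\nu^\nu\le j+Cl_j\log2j\le Cj$. By homogeneity, $\|x_B\|_\nu\le Cj^{1/\nu}d(x_{B'})$. These two bounds give the claim. The last assertions of the proposition are special cases of the criterion. ∎

### A.7. Proof of theorem 2

Suppose that a convex rule has a maxiset containing $\mathcal W_{\mathbf l}$. By lemma 8, $\tilde l_j=j^{a+o(1)}$. Let $\mathbf e$ be the first coordinate vector, and let $\mathbf 1$ be the indicator of the first $\min(l_j,\tilde l_j)$ coordinates. We view both, padded with zeros, in $\mathbb R^{l_j}$ or in $\mathbb R^{\tilde l_j}$; scores are computed in $\mathbb R^{l_j}$. For small $\eta>0$, put
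$$(u_j,v_j)=\begin{cases}\big(j^{-\eta}\mathbf 1,\ j^{(1-\eta)/\nu}\mathbf e\big)&\text{if }1<a<\beta,\\[2pt] \big(j^{-\eta}l_j^{1/q}\mathbf e,\ j^\eta\mathbf 1\big)&\text{if }\beta<a<1.\end{cases}$$

In the first case, $\Psi(u_j/j^\eta)\ge j^{(a-1)/2-4\eta+o(1)}$, $\mu_q(v_j)^q\asymp j^{\beta(1-\eta)-a}$ and $D(v_j)\le Cj^{1-\eta}$. In the second, $d(u_j)\ge cj^{(a-\beta)/q-\eta}$, $\mu_q(v_j)=j^{\eta+o(1)}$ and $D(v_j)\le Cj^{a+\eta\nu}$. So in both cases
$$\mu_q(u_j)\le j^{-\eta},\qquad d(u_j)\to\infty,\qquad\mu_q(v_j)\to\infty,\qquad D(v_j)=o(j).$$
That is, $u_j$ is detectable but not worth keeping, and $v_j$ is worth keeping but not detectable.

For large $j$ we have $\sigma(u_j)=\mu_q(u_j)$, so lemma 7 gives $\rho(u_j)\le Cl_j\mu_q(u_j)^r=o(\tilde l_j)$. Also $\|u_j\|_q^q=o(\tilde l_j)$. By lemma 6(iii), $\mathbb P_{u_j}(\tilde{\mathcal K}_j)\to0$. By (12), $\mathbb P_{v_j}(\tilde{\mathcal K}_j)\to0$.

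Put $x_j=(u_j+v_j)/2$. If $u_j+\xi$ and $v_j+\xi$ both lie outside $\tilde{\mathcal K}_j$, then so does $x_j+\xi$, by convexity. Hence $\mathbb P_{x_j}(\tilde{\mathcal K}_j)\to0$, and lemma 6(ii) gives $\rho(x_j)\ge c\|x_j\|_q^q$. But $\sigma(x_j)\ge\frac12\min\{\mu_q(v_j),d(u_j)\}\to\infty$. This contradicts lemma 7. ∎

### A.8. Proof of theorem 3

Let $q\ne\nu$. By theorem 1(i), a rule dominating all adaptive block rules would have a maxiset containing $\mathcal W_{\mathbf l}$ for designs of both exponents $\omega_-$ and $\omega_+$. The sequence $\varepsilon_j$ does not depend on the design, so lemma 8 would give
$$\omega_+\le\liminf_j\frac{\log\tilde l_j}{\log j}\le\limsup_j\frac{\log\tilde l_j}{\log j}\le\omega_-,$$
which is impossible.

Let $q=\nu$, let $\mathbf l$ have exponent $1$, and let $\tilde f$ be any adaptive block rule. Denote the blocks of $\mathbf l$ by $B$ and those of $\tilde f$ by $\tilde B$. By (8), $\sigma(x_B)\asymp\mu_q(x_B)$. Fix $j\ge J_\varepsilon$ and a small $\delta'>0$.

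If $l_{\varepsilon,j}\ge l_j$, lemma 6(i) gives
$$\sum_{B\subset\tilde B}\|x_B\|_q^q\,\mathbf 1\{\sigma(x_B)\le\delta'\}\le C\min(\|x_{\tilde B}\|_q^q,l_{\varepsilon,j})\le C\rho(x_{\tilde B}).$$
If $l_{\varepsilon,j}<l_j$, every $\tilde B\subset B$ satisfies $d(x_{\tilde B})\le Cj^{-1/\nu}\|x_B\|_\nu\le C\sigma(x_B)$. So (11) gives
$$\|x_B\|_q^q\,\mathbf 1\{\sigma(x_B)\le\delta'\}\le C\sum_{\tilde B\subset B}\rho(x_{\tilde B}).$$
Summing over blocks and scales as at the end of Section A.4 yields $\mathrm{MS}(\tilde f)\subset\mathcal W_{\mathbf l}$. ∎

### A.9. Proof of theorem 4

Put $Z_j=2^{-j(s+1/2)}/\varepsilon$ and $A_j=(j/l_j)^{1/2}$. Then $f\in\Theta$ means $\mu_\pi(\theta_{j\cdot}/\varepsilon)\le Z_j$ for all $j$. Moreover,
$$2^{jq/2}\varepsilon^q=\varepsilon^\gamma Z_j^{-r},\qquad l_j^{\tau r}\asymp j^{ra\tau},\qquad A_j^\gamma\asymp j^{rs(1-a)}.$$

*Lower bound.* We use two functions, each supported on one scale $j\asymp\log\varepsilon^{-1}$.

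First take the largest $j$ with $Z_j\ge l_j^{-\tau}$, so that $Z_j\asymp l_j^{-\tau}$. Place one coefficient $\varepsilon l_j^{1/q}$ in each block. This function lies in $\Theta$. By lemma 6(i), its risk is at least $c\varepsilon^\gamma Z_j^{-r}\asymp\varepsilon^\gamma l_j^{\tau r}$.

If $a<1$, take also the largest $j$ with $Z_j\ge A_j$, so that $Z_j\asymp A_j$. For small $\varepsilon$ we have $j\ge J_\varepsilon$. Let all coefficients at this scale equal $\delta'\varepsilon A_j$, with $\delta'$ small. This function lies in $\Theta$, and $d(\theta_B/\varepsilon)\le C\delta'$ by lemma 2(i). By (11), its risk is at least $c\varepsilon^\gamma Z_j^{-r}A_j^q\asymp\varepsilon^\gamma A_j^\gamma$.

*Upper bound.* For $a\le1$, lemmas 5 and 2(i) give
$$\rho(x)/l_j\le C\big\{\min(\mu_q(x)^q,1)+\mu_q(x)^q\mathbf 1\{\mu_2(x)\le CA_j\}+2^{-qj}\big\}.$$
The assumption on $\tau$ is equivalent to $r/\pi+(q-r)/2<1$. For small $\eta>0$, both values $t=r\pm\eta$ therefore satisfy $0<t<\pi$ and $t/\pi+(q-t)/2\le1$. For these $t$,
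$$\min(\mu_q^q,1)\le(l_j^\tau\mu_\pi)^t,\qquad\mu_q^q\le\mu_\pi^t\,\mu_2^{q-t},$$
the latter by Hölder's inequality. By Jensen's inequality, the average of $\mu_\pi(\theta_B/\varepsilon)^t$ over the blocks of scale $j$ is at most $Z_j^t$.

Choose the better value of $t$ for each term and each scale. With $\Phi(z)=\min(z,1/z)^\eta$, (7) gives
$$\mathbb E_f\|\tilde f-f\|^q\le C\varepsilon^\gamma\sum_j\big\{l_j^{\tau r}\,\Phi(l_j^\tau Z_j)+A_j^\gamma\,\Phi(Z_j/A_j)\big\}+C\varepsilon^q.$$
Both arguments of $\Phi$ are of order $2^{-j(s+1/2)}/\varepsilon$ times a power of $j$. So the values of $\Phi$ have a sum bounded uniformly in $\varepsilon$, and the scales $j>C\log\varepsilon^{-1}$ contribute $O(1)$ to the displayed sum. This gives the stated order.

Finally, $\max\{a\tau,s(1-a)\}$ has the unique minimizer $a_*=s/(s+\tau)$, and the assumption on $\tau$ is equivalent to $a_*>q/2$. ∎
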